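# Near-optimal tracking of a drifting metric from sparse comparisons, for exponentially long after a warm start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for dynamic metric learning do not say whether an efficient tracker can be as accurate as the best possible one, or how long it can stay so. We answer both questions in a stochastic model. The $n$ rows of a Mahalanobis factor follow independent finite-state Markov chains, and the learner sees sparse random comparisons with a known noisy label model. We introduce the Self-Calibrating Online Tracker (SCOT), which uses $O(n)$ memory and $O(1)$ amortized time per comparison, with constants that depend on the model and the accuracy. Started from a nearly correct metric, SCOT stays within any fixed tolerance of the optimal prediction loss for time $e^{cn}$, even if a small constant fraction of the labels is corrupted. Under a nondegeneracy condition, this holds at all but countably many constant drift speeds. In every identifiable model, the speed may also vary without the tracker's knowledge in any compact range of positive speeds below a model-dependent limit. Near-optimality then returns within bounded time after each change. As an application, $q$ drifting clusters can be tracked with $O(q\log q)$ noisy comparisons per change of cluster. In one instance of the model, the warm start is necessary if sparse noisy parity is hard.

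## I. Introduction

Nearest-neighbor classifiers, clustering methods and retrieval systems are only as good as the distance they are given. Metric learning fits that distance to side information, most often labels stating whether two points are similar [3].

When the notion of similarity changes, the metric must be followed over time. Greenewald, Kelley and Hero [1], [2] posed this problem for Mahalanobis metrics. They sought a *strongly adaptive* tracker, one that does well on every time interval although the drift speed is unknown and changing. Their method starts new learners from earlier ones. In one experiment it beat a learner that an oracle restarted at the moment of change.

Their guarantees are regret bounds. When the drift never stops, every method pays a constant excess loss per comparison, and such bounds do not identify the smallest possible constant. In a stochastic model the Bayes filter attains it, but that filter has exponentially many states.

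There are two reasons to doubt that an efficient method can match it. First, static problems of this kind are believed to have *hard phases*, in which inference is possible but not in polynomial time [7]. Second, a tracker feeds on its own output, so its errors may compound. The usual analysis of message passing requires each computation to take place on a tree. It therefore covers only $O(\log n)$ rounds in dimension $n$.

This paper overcomes both difficulties for sparse random comparisons, independent finite-state drift and a known label model, given a nearly correct initial metric. Our tracker comes arbitrarily close to the optimal loss and remains there for time $e^{cn}$. It is not told the drift speed, it receives no ground truth after time zero, and it tolerates a small constant rate of adversarial label errors. The speeds must lie in an *admissible* range, defined in Section IV. We prove that in every identifiable model, all compact ranges of sufficiently small positive speeds are admissible.

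The main idea is to use features that happen to receive many comparisons in a short time. Their states can be decoded accurately even from slightly faulty estimates of their partners. They give the tracker labelled examples with which to recalibrate itself. In the analysis, they show that an arbitrarily small surplus of comparisons repairs any sufficiently small loss of information.

### A. Related Work

Strongly adaptive regret was introduced in [4]. The bounds of [1] were later improved to $O(\sqrt{|I|(\log T+P_I)})$ on each interval $I$, where $T$ is the horizon and $P_I$ is the path length of the comparator [5]. One projection per round suffices for such guarantees [6]. These results allow arbitrary data. Ours assumes a model and in return identifies and approaches the optimal loss.

For static sparse block models, belief propagation with a suitable initialization is optimal for two symmetric communities [8], [9], and for more general models at high signal strength [10]. Ghasemian et al. [11] studied dynamic block models by the cavity method and left the conjectured hard regime for many communities to future work. Yang, Lin and Sen [12] derived a sharp weak-recovery threshold for a dynamic block model with large degrees. We know of no published result in which an efficient filter for such models is shown to stay near the Bayes loss over a horizon even polynomial in $n$.

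The closest phenomenon is threshold saturation in spatially coupled codes, where a known boundary lets belief propagation reach the optimal threshold [13]. Such codes can be decoded in a sliding window [14]. The coupling there is designed, and the block size tends to infinity before the chain length does. Here the drift supplies the coupling, and the chain may be exponentially longer than the block.

We borrow several tools. Density evolution and genie bounds are standard in coding theory [15], and lookup-table message passing appears in [16]. High-degree vertices are used to align and calibrate a static partition in [8], [10]. Correcting errors at every step is the principle of fault-tolerant memories [17]. We also use the Blackwell–Le Cam comparison of experiments [18], [19] and a classical filter-stability bound [20].

Section II defines the model, Section III the algorithm, and Section IV the benchmark. Section V states the guarantees, Section VI applies them to two examples, and Section VII concludes. The main proofs are in the appendices.

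## II. Nonstationary Metric Learning

The squared distance at time $t\ge0$ is

$$d_{M_t}^2(x,z)=(x-z)^TM_t(x-z),\qquad M_t=L_tL_t^T .$$

The rows $\sigma_1(t),\dots,\sigma_n(t)$ of $L_t$ lie in a finite set $S\subset\mathbb R^r$ with $|S|\ge2$.

**Drift.** Let $Q$ be a Markov generator on $S$ with positive off-diagonal entries and stationary law $\pi$. The rows are independent, start from $\pi$, and have generator $Q/\rho(t)$ at time $t$. The function $\rho$ is deterministic and measurable, and $1/\rho(t)$ is the drift speed. On the *drift clock* $\theta(t)=\int_0^t du/\rho(u)$, each row has generator $Q$.

**Comparisons.** Fix $K\ge2$. Pairs $(x,z)$ arrive as a Poisson process of rate $n/K$, independently of the rows. For each pair,

$$x-z=\sum_{l=1}^K\xi_le_{i_l}.$$

The indices $i_l$ are independent and uniform. The vector $\xi$ is independent of them, exchangeable and finitely supported.

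Labels $y\in\{\pm1\}$ are conditionally independent, with

$$\Pr(y=1)=w(\xi;\sigma_{i_1}(t),\dots,\sigma_{i_K}(t)),\qquad w(\xi;s_1,\dots,s_K)=\phi\Big(\big\|\textstyle\sum_l\xi_ls_l\big\|^2\Big).$$

The link $\phi$ takes values in $[\epsilon,1-\epsilon]$, where $0<\epsilon<1/2$. We extend $w$ multilinearly to probability vectors on $S$.

Each row enters one comparison per unit time on average. Thus $\rho$ is the number of comparisons per row per unit of drift, and we call it the *rate*. The objects $S,Q,K,\phi$ and the law of $\xi$ stay fixed as $n$ grows.

The model is *identifiable* if, for all $s\ne s'$, the functions $w(\xi;s,\cdot)$ and $w(\xi;s',\cdot)$ differ for some $\xi$ in the support.

**Risk.** The risk $\mathcal R(t)$ of a predictor is its expected logarithmic loss on a fresh, uncorrupted comparison at time $t$, given $L_t$ and the predictor's memory.

**Corruption.** The tracker is given $L_0$ and sees the comparisons with their arrival times. Under *$\beta$-corruption*, an adversary may alter $\beta n$ rows of the supplied $L_0$ and flip $\beta n$ arriving labels in every interval of length one. The adversary knows the past and the entire path of $L$, but not future comparisons.

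## III. Self-Calibrating Online Tracker (SCOT)

SCOT has parameters $h,p\in(0,1)$ and positive integers $A_1,A_2,D,N$. It divides time into *slots* $((j-1)h,jh]$ and performs *step* $J$ at the end of slot $J$.

Each comparison is independently declared a *probe* with probability $p$, and is otherwise *ordinary*. An ordinary comparison is *kept* if its rows are distinct and occur in no other ordinary comparison of the same slot.

For each row $i$ and recent slot $j$, SCOT stores a *message* $m_{i,j}$. This is a probability vector with entries in $N^{-1}\mathbb Z$ that estimates $s_{i,j}=\sigma_i(jh)$.

Suppose row $i$ has a kept comparison in slot $l$. List that comparison cyclically, starting from $i$. The *observation* $O_{i,l}$ consists of $\xi$, $y$, and the current messages $m_{i',l}$ of the other rows. If there is no such comparison, $O_{i,l}=\emptyset$. Let $O_{i,0}$ be the supplied initial state of row $i$. At step $J$, the *record* of row $i$ for slot $j$ is

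$$R_{i,j}=\big(O_{i,l}:\ 0\le l<J,\ l\ne j,\ |l-j|\le A_1\big).$$

A *hub* of slot $j$ is a row that is the first index of exactly $D$ probes in that slot. Given comparisons of one row, with messages $m_2,\dots,m_K$ for its partners in each, define the *vote*

$$\hat s=\arg\min_{s\in S}\sum_{\text{comparisons}}\big(\mathbf 1\{y=1\}-w(\xi;s,m_2,\dots,m_K)\big)^2. \tag{1}$$

**Algorithm 1 (SCOT).** Set $m_{i,0}$ to the point mass at the supplied initial state. At each step $J=1,2,\dots$:

1. Label every hub of slot $J$ by the vote (1) on its probes, using the messages $m_{\cdot,J-1}$.
2. Form the records $R_{i,j}$ for all rows and all *active* slots, those with $\max(0,J-A_2)<j\le J$.
3. For each active $j$, form the histogram of (hub label, record) over the hubs of slot $j$. Map each record to the conditional law of the label, rounded to the message grid. Map unseen records arbitrarily. Call this map the *table*.
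4. Set $m_{i,j}$ to the table's value at $R_{i,j}$, for every row $i$ and active $j$.

During slot $J+1$, for $J\ge0$, predict $\Pr(y=1)=w(\xi;m_{i_1,J},\dots,m_{i_K,J})$.

Slots older than $A_1+A_2$ steps are discarded. Tables have constant size, so SCOT needs $O(n)$ words of memory and $O(n)$ time per slot. This is $O(1)$ time per comparison on average. Its updates use $w$, but neither $Q$ nor $\rho(\cdot)$.

## IV. The Genie Profile

We now define the loss that SCOT approaches. Throughout, $C$ denotes constants independent of $n$.

An *experiment* $P$ is a joint law of a state in $S$ and an output. Its *deficiency* relative to $P'$ is

$$\operatorname{def}(P,P')=\inf_\Gamma\operatorname{TV}(\Gamma P,P'),$$

where $\Gamma$ ranges over Markov kernels applied to the output. Deficiency satisfies the triangle inequality. Write $P\succeq P'$ when it is zero. In that case some kernel turns $P$ exactly into $P'$ [18], [19]. We identify experiments that dominate each other, so an output may be replaced by the posterior it induces. The experiment that reveals the state is $\mathrm{Id}$.

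Let $m,m_1,\dots,m_K$ be independent posteriors under $P$, and let $H$ be binary entropy. Define

$$V(P)=\mathbb E\|m\|_2^2,\qquad G(P)=\mathbb E\,H\big(w(\xi;m_1,\dots,m_K)\big),$$

$$\operatorname{sep}(P)=\min_{s\ne s'}\mathbb E\big(w(\xi;s,m_2,\dots,m_K)-w(\xi;s',m_2,\dots,m_K)\big)^2 .$$

We use two elementary facts.

**(F1)** Any coupling of the posteriors $m,m'$ of $P,P'$ gives $\operatorname{def}(P,P')\le\mathbb E\operatorname{TV}(m,m')$, by using the coupling as a kernel. If $P\succeq P'$, there is a coupling with $m'=\mathbb E[m\mid m']$. Then $\mathbb E\|m-m'\|_2^2=V(P)-V(P')$, and so

$$\operatorname{def}(P',P)\le\sqrt{|S|\,(V(P)-V(P'))}.$$

**(F2)** Each of $G(P)-G(P')$, $V(P')-V(P)$ and $\operatorname{sep}(P')-\operatorname{sep}(P)$ is at most $C\operatorname{def}(P,P')$. Indeed, $G$, $V$ and each term of $\operatorname{sep}$ are optimal values of decision problems with bounded payoff, based on at most $K$ copies of the experiment.

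A *profile* is a family $P=(P_x)_{x\ge0}$ of experiments indexed by lag. Take a stationary chain $\sigma$ on $(-\infty,0]$ with generator $Q$, and a Poisson process of lags with intensity $\rho$. A point at lag $u$ carries:

- a vector $\xi$;
- the outputs of $K-1$ independent partners drawn from $P_u$;
- a label generated by $w$ from $\sigma(-u)$ and the partners' states.

Let $F_\rho(P)_x$ be the experiment whose state is $\sigma(-x)$ and whose output is all the points. Let $F^W_\rho(P)_x$ keep only the points with $|u-x|\le W$.

Start with $\nu^0_x=\mathrm{Id}$ and iterate $\nu^{k+1}=F_\rho(\nu^k)$. Lemma 2 shows that the iterates decrease to a fixed point $(\nu_{\rho,x})_{x\ge0}$, the *genie profile*. Put

$$\ell(\rho)=G(\nu_{\rho,0}).$$

This function is nonincreasing. We need three definitions.

- A rate $\rho$ is *separating* if $\operatorname{sep}(\nu_{\rho,0})>0$.
- It is *regular* if $\sup_x|V(\nu_{\rho',x})-V(\nu_{\rho,x})|\to0$ as $\rho'\to\rho$. Irregular rates are discontinuous phase transitions.
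- A range $[\rho_-,\rho_+]\subset(0,\infty)$ is *admissible* if $\rho_-$ is separating and either the range is a single regular rate or all rates in a neighborhood of it are regular.

By (F1) and (F2), both $\ell(\rho)$ and $\operatorname{sep}(\nu_{\rho,0})$ are continuous at regular rates.

## V. Strongly Adaptive Optimality

The main result bounds the risk at all times simultaneously, in terms of the fastest recent drift.

**Theorem 1 (SCOT risk).** *Let $[\rho_-,\rho_+]$ be admissible and let $\eta>0$. There are parameters for SCOT and constants $B,\beta,c>0$ such that the following holds for all large $n$. For every $\rho:[0,\infty)\to[\rho_-,\rho_+]$ and every $\beta$-corruption, with probability at least $1-e^{-cn}$,*

$$\mathcal R(t)\le\ell\Big(\inf_{(t-B)_+\le u\le t}\rho(u)\Big)+\eta\qquad\text{for all }0\le t\le e^{cn}.$$

More computation cannot improve on $\ell$.

**Theorem 2 (Converse).** *For all $\bar\rho,\eta>0$ there are $B$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose $t\ge B$ and $\rho(u)\le\bar\rho$ on $[t-B,t]$. Then every predictor has $\mathbb E\mathcal R(t)\ge\ell(\bar\rho)-\eta$, even if it knows the model, $\rho(\cdot)$, $L_0$ and all uncorrupted comparisons up to $t$.*

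Together these control dynamic regret on every interval.

**Corollary 1.** *For an admissible range and $\eta>0$, there are parameters for SCOT and constants $B,c>0$ with the following property for all large $n$. Let $\rho(\cdot)$ take values in the range, and let it be piecewise constant with $k$ changes on an interval $I\subseteq[0,e^{cn}]$. On uncorrupted data, the expected total loss of SCOT on $I$ exceeds that of any online predictor by at most*

$$\frac nK\Big(3\eta|I|+(k+1)B\log\frac1\epsilon\Big).$$

*Proof.* By continuity of $\ell$, Theorem 2 at finitely many rates gives one $B$ for the whole range. The expected total loss is $(n/K)\int_I\mathbb E\mathcal R(t)\,dt$. When $[t-B,t]\subseteq I$ contains no change, the two theorems bound the difference in expected risk by $3\eta$. The remaining times have measure at most $(k+1)B$, and the loss of SCOT never exceeds $\log(1/\epsilon)$. ∎

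The next theorem supplies admissible ranges.

**Theorem 3 (Admissible rates).** *All but countably many rates are regular. If the model is identifiable, there is $\rho_*<\infty$ such that every $\rho>\rho_*$ is regular and separating. In that case every compact range in $(\rho_*,\infty)$ is admissible, and $\ell(\rho)\to G(\mathrm{Id})$ as $\rho\to\infty$.*

The proof of Theorem 1 handles three errors that could compound. Hub labels reset miscalibration. Spare comparisons repair lost information (Lemma 4). Dependence between messages does not accumulate, because each slot is drawn afresh and is used for only a bounded number of steps (Lemma 5).

## VI. Results for Two Models

### A. Drifting Clusters

Let $S=\{e_1,\dots,e_q\}$, $K=2$ and $\xi=\pm(1,-1)$. Each item redraws its cluster uniformly at rate one on the drift clock. A label says whether two random items share a cluster, and is wrong with probability $\epsilon$.

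Knowing the clusters gives loss $H(\epsilon)$. As $n\to\infty$, the best constant prediction gives loss $\ell_0=H(\epsilon+(1-2\epsilon)/q)$.

**Corollary 2.** *For every $q\ge2$ and all but countably many constant rates $\rho$, either $\ell(\rho)=\ell_0$ or Theorem 1 applies to $\{\rho\}$. For $\rho\ge2$,*

$$\ell(\rho)\le H(\epsilon)+\frac2\rho\log\frac{eq\rho}{\epsilon}. \tag{2}$$

*Proof.* The law of the posterior $m$ under $\nu_{\rho,0}$ is invariant under permutations of the clusters. Hence $\operatorname{sep}(\nu_{\rho,0})=(1-2\epsilon)^2\,\mathbb E(m(s)-m(s'))^2$ for any $s\ne s'$. If this vanishes, then $m$ is uniform and $\ell(\rho)=\ell_0$. Otherwise $\rho$ is separating, and Theorem 3 gives the first claim.

For (2), take an integer $T$. The expected total loss of the Bayes predictor on $[0,T]$ is the entropy of the labels given $L_0$ and the pairs. This is at most the entropy of $L_1,\dots,L_T$ given $L_0$, plus the loss of predicting from $L_{\lfloor t\rfloor}$.

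A row changes within one time unit with probability at most $1/\rho$. So the first term is at most $(nT/\rho)\log(eq\rho)$. The second is at most $(nT/2)\big(H(\epsilon)+(2/\rho)\log(1/\epsilon)\big)$. Divide by $nT/2$, apply Theorem 2, and let $T\to\infty$. ∎

By concavity, $\ell_0-H(\epsilon)\ge(2/q)(\log2-H(\epsilon))$. At regular rates $\rho\ge C_\epsilon\, q\log q$, SCOT can therefore achieve 99% of the possible improvement over $\ell_0$, for exponentially long. By contrast, the Kesten–Stigum heuristic [7] predicts that efficiently learning a static clustering from scratch takes order $q^2$ such comparisons per item.

### B. A Metric That Cannot Be Relearned

Let $S=\{\pm1\}$ with symmetric flips, let $K=4$, and let $\xi$ be uniform signs. Use the nonmonotone link $\phi(4)=\epsilon$, $\phi(0)=\phi(16)=1-\epsilon$. The label is then $\prod_l\xi_l\sigma_{i_l}(t)$, flipped with probability $\epsilon$. This model is identifiable, so for large $\rho$ SCOT maintains risk close to $H(\epsilon)$.

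We use the following sparse noisy parity assumption, of the type introduced in [22]. For every constant $C$, no polynomial-time test distinguishes, with constant advantage, $Cn$ random 4-variable parities of a uniform secret with noise $\epsilon$ from the same queries with uniform labels.

**Proposition 1.** *Under this assumption, for fixed $\rho$ and $t$, every polynomial-time predictor that is not given $L_0$ has $\mathbb E\mathcal R(t)\ge\log2-o(1)$.*

*Proof.* Clipping predictions to $[\epsilon,1-\epsilon]$ does not increase risk. Given static parities, draw arrival times, vectors $\xi$, and independent flip processes started at $+1$. Multiply each label by the corresponding signs. This simulates the dynamic model with the secret as $L_0$, using $O(n)$ parities except with exponentially small probability.

Use one more parity as the test comparison. With uniform labels, the expected loss is at least $\log2$. The loss is bounded, so any constant improvement yields a distinguisher. ∎

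The initial metric reduces the total Bayes loss by at most its entropy, which is at most $n\log|S|$. Its statistical value per comparison therefore vanishes over long horizons. In this example its computational value is decisive, which gives one reason to prefer the warm starts of [1] to restarts.

## VII. Conclusion and Future Work

In the model of Section II and on admissible ranges, one warm start lets an efficient tracker stay close to the optimal loss for exponentially long. The guarantee survives unannounced changes of speed, after a bounded delay, and a small constant rate of corruption.

The constants in the proof are very large and partly nonexplicit, so we do not propose SCOT as a practical method. We have not located the irregular rates below $\rho_*$, and we prove no recovery after the speed crosses one. Dense features, continuous state spaces, dependent rows and an unknown link are also left open.

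## Appendix A: Basic Lemmas and Proof of Theorem 2

Let $\omega=\max_s|Q_{ss}|$ and $\lambda=2\min_{s\ne s'}\sqrt{Q_{ss'}Q_{s's}}$. Kernels that depend on a lag are chosen measurably. We use the Mecke formula [21]: for a Poisson process $\Pi$ with intensity $\mu$,

$$\mathbb E\sum_{a\in\Pi}f(a,\Pi)=\int\mathbb E f(a,\Pi+a)\,\mu(da).$$

**Lemma 1 (Forgetting; cf. [20]).** *Given the points defining $F_\rho(P)$, the laws of $\sigma(-x)$ conditioned on two different values of $\sigma(-u)$ differ by at most $e^{-\lambda|x-u|}$ in total variation. Discarding all information at lags farther than $W$ from $x$ changes the posterior of $\sigma(-x)$ by at most $2e^{-\lambda W}$.*

*Proof.* Given the points, the chain is Markov with rates $Q_{ss'}b_t(s')/b_t(s)$, where $b_t>0$ is the likelihood of the later data. Two independent copies in states $s\ne s'$ meet at rate

$$Q_{ss'}\frac{b_t(s')}{b_t(s)}+Q_{s's}\frac{b_t(s)}{b_t(s')}\ge\lambda .$$

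The same holds in reversed time, and also when a terminal state is fixed. This proves the first claim.

Both posteriors in the second claim are mixtures, over the states at the ends of the window, of the posterior given those states and the window. Change the end states one at a time. ∎

Converting the partners in the window and applying Lemma 1 gives

$$\operatorname{def}\big(F_\rho(P)_x,F_\rho(P')_x\big)\le K\rho\int_{|u-x|\le W}\operatorname{def}(P_u,P'_u)\,du+2e^{-\lambda W}. \tag{3}$$

**Lemma 2.** *The profiles $\nu^k$ decrease to a fixed point $\nu_\rho$ of $F_\rho$. The experiment $\nu_{\rho,x}$ is nondecreasing in $\rho$ and $x$. The function $V(\nu_{\rho,x})$ is Lipschitz in $x$, uniformly in $\rho$. All but countably many rates are regular.*

*Proof.* Converting partners and thinning points shows that $F_\rho(P)$ is monotone in $P$ and $\rho$. Thus $\nu^k$ decreases in $k$ and increases in $\rho$. Since $V(\nu^k_x)$ converges, (F1) shows that the posterior laws are Cauchy in Wasserstein distance. Their limit is a fixed point by (3) and dominated convergence.

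Monotonicity in $x$ follows by induction on $k$. To pass from lag $x+a$ to lag $x$, delete the points with lag below $a$, shift time, and convert the partners.

The posteriors of $\sigma(-x)$ and $\sigma(-x')$ from the same points have expected total variation distance at most $\omega|x-x'|$. This gives the Lipschitz bound.

Consequently $x\mapsto V(\nu_{\rho,x})$ extends to a continuous monotone function on $[0,\infty]$. Outside a countable set of rates, it is continuous in $\rho$ at every rational $x$ and at $x=\infty$. Monotone functions that converge at these points to a continuous function converge uniformly. Those rates are therefore regular. ∎

**Lemma 3 (Votes).** *Suppose a row in state $s$ has $D$ independent comparisons with partners from $P$, where $\operatorname{sep}(P)\ge\gamma$. The vote (1) using their posteriors errs with probability at most $|S|e^{-D\gamma^2/8}$. This remains true if the law of each comparison is changed by at most $\gamma/4$ in total variation.*

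*Proof.* For each comparison, the score of $s'\ne s$ minus that of $s$ lies in $[-1,1]$. Its mean is at least $\gamma$ before the change and at least $\gamma/2$ after it. Apply Hoeffding's inequality. ∎

**Proof of Theorem 2.** Put $b=B/\bar\rho$ and work on the drift clock. Reveal the history of $L$ up to lag $b$. Add comparisons after that time until their rate is exactly $\bar\rho$. By the Markov property, the resulting problem no longer depends on $t$ or $\rho(\cdot)$.

View these later comparisons as a hypergraph on the rows. Reveal the paths of all rows at distance at least $k$ from the rows of the test comparison. None of these steps increases the Bayes risk.

For fixed $b$ and $k$, the depth-$k$ neighborhoods of the test rows converge in total variation to independent Poisson trees as $n\to\infty$. The Bayes risk thus tends to $G(\nu_0^{b,k})$. Here $\nu^{b,k}$ is defined like $\nu^k$ at rate $\bar\rho$, except that points have lag at most $b$ and $\sigma(-b)$ is revealed.

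When $x+W<b$, inequality (3) also holds with this modified operator in its second argument. Induction on $k$ gives $\operatorname{def}(\nu^k_x,\nu^{b,k}_x)\to0$ as $b\to\infty$. By (F2), $\liminf_bG(\nu_0^{b,k})\ge G(\nu_0^k)$, and the right side tends to $\ell(\bar\rho)$. Choose $k$, then $b$, then $n_0$. ∎

## Appendix B: Repairing Lost Information

**Lemma 4.** *Let $\rho_0$ be separating, let $\rho_+\ge\rho_0$, and let $\Delta>0$. For every sufficiently large integer $W$, the following holds with $\delta=e^{-\sqrt W}$. If $\rho\in[\rho_0,\rho_+]$, $x\ge0$, and $\operatorname{def}(P_u,\nu_{\rho,u})\le\delta$ whenever $|u-x|\le W$, then*

$$\operatorname{def}\big(F^W_{\rho+\Delta}(P)_x,\ \nu_{\rho,x}\big)\le\delta/4 .$$

*Proof.* We simulate $F^W_\rho(\nu_\rho)_x$ from the given points. Split them at random into a main stream of intensity $\rho$ and a spare stream of intensity $\Delta$.

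*Step 1: thinning.* Fix a lag $u$. Let $f_s$ be the law of a point when $\sigma(-u)=s$ and the partners come from $\nu_{\rho,u}$. Convert the partner outputs of each main point so that its law $f'_s$ satisfies $\operatorname{TV}(f_s,f'_s)\le K\delta$ for every $s$.

Regard these laws as densities with respect to a common measure. Then $g=\sum_s|f_s-f'_s|$ has integral at most $2|S|K\delta$. The state affects $f_s$ only through a label probability in $[\epsilon,1]$. Hence $\min_sf_s\ge\epsilon\max_sf_s$.

Retain a converted point with probability $a=\min(1,\min_sf_s/f'_s)$, ignoring ratios with denominator zero. This rule does not use the state. The missing density $f_s-af'_s$ is nonnegative, and it is zero where the $f_s$ vanish. Elsewhere $1-a\le g/\min_sf_s$, so

$$f_s-af'_s=(1-a)f_s+a(f_s-f'_s)\le2g/\epsilon .$$

Its mass is therefore at most $\alpha=4|S|K\delta/\epsilon$.

*Step 2: exact repair with an oracle.* Take an independent Poisson process of *candidate* lags with intensity $\rho\alpha$. Suppose an oracle gives the state $s$ at each candidate. Emit a point there according to the subprobability density $(f_s-af'_s)/\alpha$.

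Given the path, the retained and emitted points together form a Poisson process with intensity $\rho f_{\sigma(-u)}$. This is exactly $F^W_\rho(\nu_\rho)_x$.

*Step 3: replacing the oracle.* The window has length between $W$ and $2W$. Divide it into $W^3$ equal cells, of length $\tau\in[W^{-2},2W^{-2}]$. Call a cell *rich* if it holds at least $D_0=\lceil\log^2W\rceil$ spare points. Cells are rich independently of one another and of the path, each with probability at least

$$e^{-\Delta\tau}(\Delta\tau)^{D_0}/D_0!=e^{-O(\log^3W)}.$$

For large $W$ this exceeds $\rho_+\alpha\tau$, which bounds the probability that a cell holds a candidate.

We can therefore generate the candidates inside rich cells only. Select each rich cell with probability $(1-e^{-\rho\alpha\tau})/\Pr(\text{rich})$. Fill each selected cell with a Poisson process conditioned to be nonempty. The candidates then have the required law and are independent of the path and the main stream.

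In each selected cell, replace the oracle by the vote on $D_0$ spare points, after converting their partners approximately to $\nu_{\rho_0,0}$. This conversion is possible because $\nu_{\rho,u}\succeq\nu_{\rho_0,0}$. Let $\gamma=\operatorname{sep}(\nu_{\rho_0,0})$. Given all the point locations, Lemma 3 shows that the vote equals the state throughout the cell, except with probability

$$\omega\tau+|S|e^{-D_0\gamma^2/8}=O(W^{-2}).$$

The expected number of candidates is at most $2W\rho_+\alpha$. The simulation thus differs from the oracle version with probability $O(\delta/W)$. Removing the window costs $2e^{-\lambda W}=o(\delta)$ by Lemma 1, and $F_\rho(\nu_\rho)=\nu_\rho$. ∎

## Appendix C: Dependence Does Not Accumulate

Let $\hat P_l$ be the empirical law of $(s_{i,l},m_{i,l})$ over the rows. In this appendix, messages are taken just before step $J$. An event is *overwhelming* if it fails with probability at most $e^{-cn}$ for large $n$, uniformly in $J$, $\rho(\cdot)$ and the adversary.

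Define a kernel $\mathcal K_l$ from states to observations. With probability $1-(1-p)h$ it returns $\emptyset$. Otherwise it returns a comparison of the given state with $K-1$ independent partners from $\hat P_l$.

**Lemma 5.** *Fix the parameters of SCOT, a range $[\rho_-,\rho_+]$, and $\zeta>0$. For sufficiently small $\beta$, the following are overwhelming for each active slot $j$ at step $J$.*

*(a) The empirical law of $(s_{i,j},R_{i,j})$ is within $C_0A_1h^2+\zeta$ in total variation of the following law. Draw one row's path $\sigma$, use $\sigma(jh)$ as the state, set $O_0=\sigma(0)$, and draw the other $O_l$ independently from $\mathcal K_l(\cdot\mid\sigma(lh))$. The constant $C_0$ depends only on $K,Q,\rho_-$.*

*(b) The empirical law of $(s_{i,j},R_{i,j})$ over the hubs of slot $j$ is within $\zeta$ of its empirical law over all rows.*

*Proof.* We use the following concentration bound. Suppose a function of a Poisson process with $O(n)$ expected points changes by $O(1/n)$ when one point is added. Then it is overwhelmingly within any fixed tolerance of its mean. This follows from McDiarmid's inequality after conditioning on the number of points.

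Let $\zeta'>0$ be a tolerance to be chosen. Let $X_i$ list the states of row $i$ at the grid times $lh$ with $|l-j|\le A_1$. The rows are independent, so two events are overwhelming: the empirical law of $X_i$ is within $\zeta'$ of its true law, and at most a fraction $2\omega h/\rho_-$ of the rows jumps in each relevant slot.

Fix a slot $l\ge1$ occurring in the record. Let $U_i$ consist of $X_i$ and all observations in $R_{i,j}$ except $O_{i,l}$. We claim that, overwhelmingly,

$$\operatorname{TV}\Big(\widehat{\operatorname{law}}(U_i,O_{i,l}),\ \widehat{\operatorname{law}}(U_i)\otimes\mathcal K_l\Big)\le Ch^2+C\zeta'. \tag{4}$$

Here $\widehat{\operatorname{law}}$ denotes the empirical law, $\mathcal K_l$ is applied to $s_{i,l}$, and $C$ depends only on $K,Q,\rho_-$.

*Fixing the tables.* At most $A_1+A_2$ steps lie between slot $l$ and step $J$. The tables used in them have a number of possible values that is bounded independently of $n$ and $J$. Fix one such sequence of tables.

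Consider the run that starts from the actual memory at the beginning of slot $l$, uses these tables, and suffers no further corruption. Condition on that memory, on all paths, and on the uncorrupted ordinary comparisons of all other slots. The ordinary comparisons $\Pi$ of slot $l$ are still Poisson.

*Locality.* Each row has at most one kept comparison per slot. The hypergraph of kept comparisons used by this run therefore has bounded degree. The variables $U_i$, $O_{i,l}$ and $m_{i,l}$ are determined by the memory and comparisons within distance $r_0=A_1+A_2+2$ of $i$.

Adding a point to $\Pi$ changes at most $K+1$ kept comparisons, and hence affects a bounded number of rows. Each entry of the difference of the two laws in (4) is thus concentrated. There are boundedly many entries, so it suffices to compare the conditional means.

The expected number of rows whose radius-$r_0$ ball contains a cycle is $O(1)$. By concentration, their fraction is overwhelmingly at most $\zeta'/2$. By Markov's inequality, its conditional mean is overwhelmingly at most $\zeta'$.

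*Comparing the means.* Let $a$ be an extra comparison in slot $l$, with independent uniform rows $i_1,\dots,i_K$. Restrict both laws in (4) to nonempty observations.

By the Mecke formula, the mean of the first law is $(1-p)h$ times the law of $(U_{i_1},O_{i_1,l})$ in $\Pi+a$, restricted to the event that $a$ is kept. The mean of the second is $(1-p)h$ times the law obtained by computing $U_{i_1}$ and the partner messages in $\Pi$, and drawing the label from the end-of-slot states.

These constructions agree when three conditions hold:

- $a$ is kept;
- none of its rows jumps during slot $l$;
- the radius-$r_0$ balls of its rows, before $a$ is added, are disjoint trees.

To see this, note that a kept $a$ removes no other comparison. A message for a slot never uses its own row's observation in that slot. Therefore $U_{i_1}$ and the messages $m_{i_k,l}$ depend only on nonbacktracking walks that do not begin with $a$. In disjoint trees, these walks never return to a row of $a$.

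The three conditions fail with probability at most $Ch+K\zeta'+O(1/n)$. Multiplying by $h$ bounds the difference on nonempty observations. The two laws have the same $U$-marginal, so the same bound holds for the empty observation. This proves (4) for the fixed tables.

A union bound covers all table sequences, including the one actually used. With the tables fixed, each flipped label affects a bounded number of rows. So (4) also holds for the actual run when $\beta$ is small.

*Conclusion of (a).* Replace the observations by draws from $\mathcal K_l$, one slot at a time. Each replacement costs at most the right side of (4), since marginalizing and applying kernels do not increase total variation. There are at most $2A_1$ replacements. Correcting $O_{i,0}$ and the law of $X_i$ costs at most $\beta+\zeta'$. Choose $\zeta'$ and $\beta$ small.

*Proof of (b).* Fix the tables from step $j$ onward, and consider the uncorrupted continuation from the start of slot $j$. Its records do not depend on the probes of slot $j$. Each row is a hub of that slot independently, with a fixed positive probability. Hoeffding's inequality gives the claim for this run. A union bound over tables and a small choice of $\beta$ finish the proof as before. ∎

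## Appendix D: Proof of Theorem 1

**Constants.** By admissibility, choose $\Delta>0$ such that:

- $\rho_0=\rho_--2\Delta$ is positive and separating;
- $\ell(\rho-2\Delta)\le\ell(\rho)+\eta/2$ on $[\rho_-,\rho_+]$;
- the range $[\rho_0,\rho_+-2\Delta]$ is a single point or consists of regular rates.

Put $\gamma=\operatorname{sep}(\nu_{\rho_0,0})$ and $p=\Delta/\rho_+$. Take $W$ and $\delta$ from Lemma 4, with $\delta$ sufficiently small relative to $\eta$ and $\gamma$.

Next choose a large lag $X$, put $B_0=\rho_+(W+X)+5$, and choose $\iota>0$ and $h>0$ small. By Lemma 2, compactness and (F1), we can arrange that

$$\operatorname{def}(\nu_{\rho,x},\nu_{\rho',x'})\le\delta/2 \tag{5}$$

whenever $\rho,\rho'\in[\rho_0,\rho_+-2\Delta]$, $\rho'\le\rho+\iota B_0$, $x\le x'$, and either $x'\le x+2h/\rho_-$ or $x\ge X$.

Set $A_1=\lceil\rho_+W/h\rceil$ and $A_2=\lceil\rho_+X/h\rceil+1$. The remaining choices are made in this order: $h$ small, $D$ and $N$ large, $\zeta$ small, and $\beta$ small. Constants multiplying $h$ below do not depend on these choices.

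Define the target rate

$$\tilde\rho(t)=\inf_{0\le u\le t}\big\{\rho(u)+\iota(t-u-B_0)_+\big\}-2\Delta .$$

It lies in $[\rho_0,\rho_+-2\Delta]$ and increases by at most $\iota$ per unit time. It also satisfies

$$(1-p)\rho(u)\ge\tilde\rho(t)+\Delta\qquad\text{for }(t-B_0)_+\le u\le t. \tag{6}$$

Put $B=B_0+\rho_+/\iota+1$. For $t\in[Jh,(J+1)h]$,

$$\tilde\rho(Jh)\ge\inf_{(t-B)_+\le u\le t}\rho(u)-2\Delta. \tag{7}$$

**Invariant.** Let $\hat P_j^{\,c}$ be the experiment that draws a message $m$ from $\hat P_j$ and then draws the state from $m$. Its posterior is exactly $m$. We show that after step $J$, every active slot satisfies

$$\operatorname{def}\big(\hat P_j,\ \nu_{\tilde\rho(Jh),\,\theta(Jh)-\theta(jh)}\big)\le\delta/2,\qquad\operatorname{TV}(\hat P_j,\hat P_j^{\,c})\le\delta. \tag{8}$$

For $J=j=0$ this is overwhelming when $\beta$ is small. Assume that (8), and the bound on hub errors in Step 1 below, held at all earlier steps.

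**Step 1: hub labels.** By (8) and (F2), $\operatorname{sep}(\hat P_{J-1}^{\,c})\ge\gamma/2$. Condition on the paths and the past. Overwhelmingly, at most a fraction $Ch$ of the rows jumps during slot $J$.

The uncorrupted probes of that slot with different first indices are independent. Consider a hub that does not jump. Each of its probes is within $K(\delta+Ch)\le\gamma/8$ in total variation of a comparison with partners from $\hat P_{J-1}^{\,c}$.

By Lemma 3 and Hoeffding's inequality, the fraction of wrongly labelled hubs is overwhelmingly at most

$$\kappa=Ch+|S|e^{-D\gamma^2/32}+\zeta .$$

This includes the effect of flipped probes when $\beta$ is small, because hubs form a fixed positive fraction of the rows. The bound $\kappa$ can be made much smaller than the incoming error $\delta$.

**Step 2: records.** Fix an active $j$, and let $x=\theta(Jh)-\theta(jh)$. Consider a slot $l\ge1$ in its record. The messages of that slot were last updated either at step $J-1$ or at a lag of at least $X$. In both cases the update took place within the last $B_0$ time units. By (8) and (5),

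$$\operatorname{def}(\hat P_l,\nu_{\tilde\rho(Jh),u})\le\delta$$

for the current lag $u$ of every time in slot $l$.

Apply Lemma 5(a), and give each nonempty observation a uniform time in its slot. The result is within $Ch+\zeta$ of a Poisson record with intensity $1-p$ and partners from the $\hat P_l$. Indeed, replacing a Bernoulli count by a Poisson count costs $O(h^2)$ per slot. So does using the row's state at the observation time. The omitted slots $j$ and $J$, in which we take perfect partners, cost at most $2h$.

If the window reaches time zero, the record contains $\sigma(0)$. From it we can simulate the path at negative times, together with points having perfect partners.

On the drift clock, this record covers all lags within $W$ of $x$. By (6), it can be thinned to intensity $\tilde\rho(Jh)+\Delta$. Writing $E_j$ for the empirical law of $(s_{i,j},R_{i,j})$, Lemma 4 gives

$$\operatorname{def}(E_j,\nu_{\tilde\rho(Jh),x})\le\delta/4+Ch+\zeta. \tag{9}$$

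**Step 3: tables.** By Step 1 for slot $j$ and Lemma 5(b), the hub histogram is within $\kappa+\zeta$ of $E_j$. If two joint laws are within $a$ in total variation, their conditional laws are within $2a$ on average under either marginal.

Hence the new message $m$ and the true posterior $\bar m$ under $E_j$ satisfy

$$\mathbb E\operatorname{TV}(m,\bar m)\le\kappa':=2(\kappa+\zeta)+|S|/N .$$

It follows that $\operatorname{TV}(\hat P_j,\hat P_j^{\,c})\le\kappa'$. By (F1), also $\operatorname{def}(\hat P_j^{\,c},E_j)\le\kappa'$. Choose the constants so that $2\kappa'+Ch+\zeta\le\delta/4$. Then (9) proves (8).

**Step 4: risk.** During slot $J+1$, the rows of a fresh comparison are independent and uniform. The joint law of each row's state and message is within $\delta+Ch$ of $\hat P_J^{\,c}$. Under that experiment, the prediction of SCOT has risk $G(\hat P_J^{\,c})$. The loss is bounded, so (F2) and (8) give

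$$\mathcal R(t)\le\ell(\tilde\rho(Jh))+C(\delta+h),$$

where $C$ depends only on the model and $\rho_-$. By (7) and the choice of $\Delta$, this is the required bound.

Each step fails with probability at most $e^{-c'n}$, for a constant $c'>0$ independent of $J$. A union bound over the steps up to time $e^{cn}$, with $c=c'/3$, completes the proof. ∎

## Appendix E: Proof of Theorem 3

Countability was proved in Lemma 2. Assume the model is identifiable. In this appendix, constants do not depend on $\rho$.

**Separation.** Let $\mathsf N$ output the true state with probability $1/2$, and otherwise an independent draw from $\pi$. Its posteriors are the averages of $\pi$ with the point masses, and these span $\mathbb R^S$. Multilinearity and identifiability give $\operatorname{sep}(\mathsf N)>0$.

Let $\tau=\rho^{-3/4}$, and suppose all partners dominate $\mathsf N$. In a cell of length $\tau$, convert the partners to $\mathsf N$ and take the vote. Say that the cell *fails* unless the vote equals the state throughout it. By Lemma 3, given everything before the cell, it fails with probability at most

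$$\omega\tau+|S|e^{-c_1\rho\tau}\le C\tau, \tag{10}$$

for a constant $c_1>0$.

Thus $F_\rho(P)_x$ dominates a channel whose matrix is $I+O(\tau)$. The matrix of $\mathsf N$ has positive entries. For large $\rho$, multiplying it on the left by the inverse of $I+O(\tau)$ gives a stochastic matrix. Therefore $F_\rho(P)_x\succeq\mathsf N$.

Induction from $\mathrm{Id}$ gives $\nu_{\rho,x}\succeq\mathsf N$, so $\rho$ is separating. Also $\operatorname{def}(\nu_{\rho,0},\mathrm{Id})\le C\tau$, which gives $\ell(\rho)\to G(\mathrm{Id})$.

**Posterior dependence.** Let $Z$ be the output of $F^W_\rho(P)_x$, where $W\ge1$ and all partners dominate $\mathsf N$. Include in $Z$ the randomness used by the votes, which does not change any posterior. For $u$ in the window, let $\chi(u)$ be the total variation distance between the posterior of $(\sigma(-x),\sigma(-u))$ and the product of its marginals.

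The two states are conditionally independent given any state between them. So $\chi(u)\le3\Pr(\text{cell fails}\mid Z)$ for every cell that meets the interval between $x$ and $u$.

Average this over $k=\max(1,\lfloor|x-u|/\tau\rfloor)$ disjoint such cells. By (10), two given cells both fail with probability at most $C\tau^2$. Jensen's inequality then gives

$$\mathbb E\chi(u)^2\le C(\tau/k+\tau^2).$$

Use this bound for $|x-u|\le\lambda^{-1}\log\rho$. Beyond that distance, use $\chi(u)\le e^{-\lambda|x-u|}$ from Lemma 1. We obtain

$$\rho\int\mathbb E\chi(u)^2\,du\le C\rho^{-1/2}\log\rho. \tag{11}$$

**Regularity.** Take large $\rho'<\rho$, and put

$$v=\sup_x\big(V(\nu_{\rho,x})-V(\nu_{\rho',x})\big).$$

By (F1), couple each partner's posterior $m^-$ under $\nu_{\rho'}$ with a refinement $m^+$ under $\nu_\rho$, so that $\mathbb E\|m^+-m^-\|_2^2\le v$.

In the windowed experiment of intensity $\rho$, reveal each refinement independently with probability $a$. Let $f(a)$ be the resulting value of $V$. Differentiate in $a$, and use orthogonality of martingale increments and the Mecke formula. This gives

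$$f'(a)=(K-1)\rho\int\mathbb E\|\mu_u^+-\mu_u^-\|_2^2\,du .$$

Here $\mu_u^\pm$ are the posteriors of $\sigma(-x)$ after one extra point at lag $u$ is added to the output $Z$, with and without the refinement of one chosen partner.

Let $\mu$ and $\mu'$ be the posteriors of $\sigma(-x)$ and $\sigma(-u)$ given $Z$. Let $\Sigma$ be their joint posterior minus $\mu\otimes\mu'$. A point with label likelihood $g\in[\epsilon,1]^S$ changes $\mu$ to

$$\mu+\Sigma g/\langle\mu',g\rangle .$$

The vector $g$ is linear in the chosen partner's posterior. Hence

$$\|\mu_u^+-\mu_u^-\|_2\le C\chi(u)\,\|m^+-m^-\|_2 .$$

That partner is independent of $Z$. By (11), $f(1)-f(0)\le v/2$ once $\rho$ exceeds a constant $\rho_*$. Letting $W\to\infty$,

$$V(\nu_{\rho,x})-V\big(F_\rho(\nu_{\rho'})_x\big)\le v/2 .$$

By Lemma 1 and (F2), lowering the intensity from $\rho$ to $\rho'$ changes $V$ by at most $C\big(W(\rho-\rho')+e^{-\lambda W}\big)$, for any $W$. Since $F_{\rho'}(\nu_{\rho'})=\nu_{\rho'}$,

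$$v\le2C\inf_W\big(W(\rho-\rho')+e^{-\lambda W}\big).$$

The right side tends to zero with $\rho-\rho'$. Every $\rho>\rho_*$ is therefore regular. ∎
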